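# How Often Must Reward Selection Be Refit? A Tight Trade-off between Labels and Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive reward selection alternates between buying a batch of reward labels and refitting the model that chooses the next batch. We ask how many batches this loop needs, and answer the question for linear MDPs with known dynamics and $d$-dimensional simplex features whose vertices can be labeled. With $B$ noisy labels bought in $R$ batches, the minimax suboptimality is
$$\Theta\!\left(\frac1{1-\gamma}\sqrt{\frac dB\Big(1+\frac{\log d}{R^3}\Big)}\right)$$
for every $R$, up to absolute constants. Hence $\Theta((\log d)^{1/3})$ batches are necessary and sufficient to match fully sequential labeling. For multi-armed bandits, $O(\log^*d)$ batches are known to suffice. We show that this already fails for tabular MDPs, which need $\Omega(\log\log d)$ batches. The optimal strategy plans with a pessimism margin too small to be valid everywhere, and uses later batches to repair the resulting errors.

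## 1 Introduction

When transitions are cheap and rewards are expensive, a learner must decide which rewards to buy. It must also decide how often to stop and reconsider, since each stop means waiting for annotators and retraining a policy.

Zhang, Chaudhari and Castro da Silva [21] address the first decision with SURE, a rule that combines reward uncertainty with the successor features of the current policy. They refit after every 64 labels. On one benchmark, they report about 30 times fewer labels than uniform selection, at about 20 times the computation. Their rate theorem concerns greedy design against a fixed reference measure. That design depends only on the features, so it can be bought in a single batch. This leaves open what the refits are worth.

We study the question for the simplex-feature linear MDPs on which they validate SURE, assuming in addition that the vertices of the simplex can be labeled. Normalized successor features then form a convex subset of the simplex. For a bandit this subset is the whole simplex, and one batch discards almost every arm. In general, a reward that looks irrelevant can become decisive once other rewards are corrected. The number of batches depends on how long such a chain of corrections can last.

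This paper makes three contributions:

1. Design a strategy whose squared normalized error is $O\big(\frac dB(1+R^{-3}\log d)\big)$, however many states and actions there are (Theorem 1).
2. Prove a matching lower bound for every $R$, allowing adaptively chosen batch sizes (Theorem 2).
3. Separate tabular MDPs from bandits, by showing that a constant number of batches improves on one batch by only a constant factor (Theorem 3).

## 2 Related Work

**Reward selection.** Chaudhari et al. [6] formulate reward selection on offline data. Hu et al. [12] analyze pessimistic reward models fitted to passively given labels, and [21] combines the two settings. Lindner et al. [16] choose reward queries sequentially, and Brunskill et al. [4] give a one-batch design for contextual bandits. None of these works determines how the error depends on the number of batches.

**Limited adaptivity.** With known dynamics, our problem is a transductive linear bandit [10], and its two extremes follow from existing tools. One batch needs order $d\log d/\varepsilon^2$ labels for error $\varepsilon$; Maiti et al. [17] give a general theory of fixed designs. Sequential sampling needs order $d/\varepsilon^2$, by median elimination for bandits [9] and by the mirror descent method of [3] for convex subsets of the simplex.

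The closest results between the extremes are those of Agarwal et al. [1] and Jin et al. [14], where order $\log^*d$ rounds suffice for optimal arm selection. Our lower bounds show that this does not extend to policies. Batch lower bounds in reinforcement learning [15, 19] rely on unknown transitions, whereas ours hold when only rewards are unknown.

**Sources of the techniques.** The strategy adapts correction on audited sets from multicalibration [11] and description-length control of holdout data from [8]. Guessing followed by parallel verification is used in parallel sampling [2]. The lower bounds draw on pointer chasing [18] and on extracting randomness from partly exposed strings [7].

## 3 Problem Formulation and Preliminaries

**Preliminaries.** Consider a finite MDP with discount $\gamma\in[0,1)$ and a fixed initial distribution. Action sets may depend on the state. Let $J(\pi)$ be the discounted return of a stationary policy $\pi$, and let $\Delta_d$ be the probability simplex. Logarithms are natural, and $L:=\log d$.

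**Definition 1 (Anchored simplex MDP [13, 20]).** There are features $\phi(s,a)\in\Delta_d$, next-state distributions $\omega_1,\dots,\omega_d$ and a parameter $\theta^\star\in[0,1]^d$ such that
$$P(\cdot\mid s,a)=\sum_i\phi_i(s,a)\,\omega_i,\qquad r(s,a)=\langle\phi(s,a),\theta^\star\rangle .$$
For each $i$, some pair, called an *anchor*, has feature $e_i$.

A tabular MDP with $d$ state–action pairs is the special case of one-hot features.

**Definition 2 (Normalized successor features).** Let $\psi^\pi:=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t\phi(S_t,A_t)$, and let $\Psi\subseteq\Delta_d$ be the set of all $\psi^\pi$.

The set $\Psi$ is a linear image of the occupancy polytope, so it is compact and convex. Moreover, $(1-\gamma)J(\pi)=\langle\psi^\pi,\theta^\star\rangle$.

### 3.1 Batched Reward Selection

We work in the limit of abundant reward-free data: the features and dynamics are known, and every pair can be labeled repeatedly. Labels are independent. Those of $(s,a)$ follow a fixed distribution with mean $r(s,a)$ and 1-sub-Gaussian noise.

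A $(B,R)$-strategy buys at most $B$ labels in at most $R$ batches and returns a policy $\hat\pi$. The size and content of a batch may depend on all earlier labels. Define
$$\mathcal E(d,B,R):=\sup_{\text{features, dynamics}}\ \inf_{\text{strategy}}\ \sup_{\theta^\star,\ \text{noise}}(1-\gamma)\,\mathbb E\big[\max_\pi J(\pi)-J(\hat\pi)\big].$$
Let $\mathcal E_{\rm tab}$ be the same quantity for tabular MDPs. Throughout, $d\ge2$, $R\ge1$ and $B\ge d\log d$, and $c,C$ denote positive absolute constants.

We use one published lower bound. For Bernoulli bandits with $d\ge2$ arms and $B\ge d$ sequential samples, the minimax expected suboptimality of the returned arm is at least $c\sqrt{d/B}$ [5]. Therefore
$$\mathcal E\ge\mathcal E_{\rm tab}\ge c\sqrt{d/B}.\tag{1}$$

## 4 Speculative Reward Selection

**Theorem 1 (Upper bound).**
$$\mathcal E(d,B,R)\le C\sqrt{\frac dB\Big(1+\frac{\log d}{R^3}\Big)}.$$

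Appendix A specifies the strategy, and Appendix B proves the theorem. This section explains the design, measuring rewards in multiples of $\sqrt{d/B}$.

### 4.1 From Pessimism to a Batch Rate

Suppose a planner subtracts a margin $\beta$ from the coordinates it distrusts. It loses $\beta$ times the mass that the optimal policy puts on them. If distrusted coordinates are then measured more precisely, these losses sum to $O(\beta)$ over $K$ phases. The average phase therefore loses $O(\beta/K)$.

A margin that is valid at every coordinate has size $\sqrt L$, which gives error $\sqrt L/K$. To gain a further factor $\sqrt K$, we take $\beta\asymp\sqrt{L/K}$. This margin fails on a $d^{-\Theta(1/K)}$ fraction of coordinates. The strategy treats the resulting values as guesses and verifies them in the next batch. If each correction triggers few new guesses, the errors die out within $O(K)$ batches. The phases overlap in time, so together they also take $O(K)$ batches.

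### 4.2 Anticipating Corrections

The difficulty is that one correction can move the plan to an entirely different set of coordinates. The strategy therefore searches over hypothetical corrections in advance. Whenever a short list of them leads to a large overvalued set, it flags that set immediately.

Sets with short descriptions can all be tested on one small random audit. Few coordinates are overvalued, so the flags are affordable. Once the search is exhausted, $k$ real corrections can expose only $k\operatorname{polylog}d$ new coordinates, because a larger set would already have been found.

## 5 Lower Bounds

### 5.1 The Exponent Three Is Optimal

**Theorem 2 (Lower bound).**
$$\mathcal E(d,B,R)\ge c\sqrt{\frac dB\Big(1+\frac{\log d}{R^3}\Big)}.$$

The proof is in Appendix C.1. The instance has $D\asymp R$ layers. Each layer hides high rewards in groups of $m$ coordinates, and their positions encode where the next layer's groups lie. The groups cannot be recognized before this code is read.

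Encoding forces the number of groups to shrink by a power of $m$ at each layer, so $\log m\asymp L/D$. Each layer carries weight $1/D$ in the return. The error is therefore of order $D^{-1}\sqrt{L/D}$.

**Corollary 1.** The fully sequential rate $O(\sqrt{d/B})$ is attainable if and only if $R=\Omega((\log d)^{1/3})$.

### 5.2 Tabular MDPs Are Harder than Bandits

**Theorem 3 (Tabular lower bound).** If $\gamma\ge1/2$, then
$$\mathcal E_{\rm tab}(d,B,R)\ge c\sqrt{\frac dB\Big(1+\frac{\log d}{4096^{R}}\Big)}.$$

The proof is in Appendix C.2. Tabular MDPs thus need $\Omega(\log\log d)$ batches to reach the sequential rate.

## 6 Discussion and Conclusion

In anchored simplex MDPs, refitting saves at most a factor of order $\log d$ in worst-case labels, and $R$ batches save a factor of order $\min\{R^3,\log d\}$. The lower bounds apply to every acquisition score, including SURE. They arise because a policy's return depends on several rewards jointly, so verifying some rewards changes which others deserve verification.

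## Appendix A. The Selection Algorithm

If $R\le2$ or $d$ is below an absolute constant, label the anchors equally and plan with the sample means. The error is $O(\sqrt{dL/B})$, as required. From now on $d$ is sufficiently large and $R\ge3$. Set
$$K=\min\{\lfloor R/3\rfloor,\lfloor L^{1/3}\rfloor\},\quad \Gamma=\lceil6\sqrt L\rceil,\quad \beta=\lceil4\sqrt{L/K}\rceil+1,\quad \eta=L^{-3},\quad \kappa=L^{16}.$$
Let $\bar n$ be the least power of 4 that is at least $8L$, and let $\beta_n=\lceil\beta/\sqrt n\rceil$.

**Measurements.** A *unit* is the mean of $m_0=\lfloor B/(C_0d)\rfloor$ labels of one anchor, where $C_0$ is the constant of Lemma 3. Multiply all rewards by $\sqrt{m_0}$, so that a unit has 1-sub-Gaussian noise. The following measurements use separate units, and each is bought at most once.

- The *pilot* $b_i$ is one unit of anchor $i$, minus $\Gamma/2$. Write the rescaled reward parameter as $b+\theta$. We subtract $b_i$ from every other unit of anchor $i$.
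- For $n\in\{1,4,16,\dots,\bar n\}$, the estimate $u_i(n)$ is the mean of $n$ units, clipped to $[0,\Gamma]$ and rounded down. The estimate $y_i$ is an independent copy of $u_i(1)$.
- An *audit* $\tilde\theta$ selects each $i$ independently with probability $\eta$. It sets $\tilde\theta_i$ to one unit divided by $\eta$ if $i$ is selected, and to zero otherwise.

The $y_i$ and the audits stay sealed until they are needed. The *guess* $g_i$ equals $(y_i-\beta)_+$ before $u_i(\bar n)$ is bought, and $\min\{(y_i-\beta)_+,u_i(\bar n)\}$ afterwards.

**Tokens and plans.** A *token* $(v,n)$ has a value $v\in\{0,\dots,\Gamma\}$ and a price $n\in\{0,1,4,\dots,\bar n\}$. The price reflects the cost of remeasuring the coordinate. Define
$$\mathsf F(v,n)=((v-\beta_n)_+,\bar n)\ \text{ for }0<n<\bar n,\qquad \mathsf F(v,\bar n)=(0,0),\qquad \mathsf F(v,0)=(v,0).$$
For a token vector $z=((v_i,n_i))_{i\le d}$, the *plan* $\psi(z)$ is a fixed maximizer over $\Psi$ of
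$$V_z(\psi)=\langle\psi,b+v\rangle-\Gamma\sum_{i:n_i>0}(\psi_i-1/\kappa)_+ .$$
A *peak* is a coordinate with $n_i>0$ and $\psi_i(z)\ge1/\kappa$. There are at most $\kappa$ peaks.

**Stages and scripts.** A *stage* stores an input token vector $x$, counters $f_i$ (initially 0) and a threshold $\tau$ (initially 2). Its working tokens are $z_i=\mathsf F^{f_i}(x_i)$. There are two kinds of move.

- An *edit* replaces one $x_i$ by any token. It has size $\kappa$ and gain 0.
- A *flag* picks a price $n>0$ and a level $t\ge0$, and increments the counters on $U=\{i:n_i=n,\ \psi_i(z)>t\}$. It has size $n|U|+\kappa$ and gain $n\sum_{i\in U}(v_i-\theta_i)$. Here $(v_i,n_i)$ are the working tokens just before the move.

A *script* is a finite sequence of moves that leaves $x$ as it found it. Its size $N$ and gain $G$ are the sums over its moves. Replacing $\theta$ by an audit gives the estimated gain $\hat G$.

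The procedure $\mathrm{Close}(k)$ repeats the following at most $4L$ times:

1. Raise $\tau$ by $6\eta$ and open a new audit.
2. Select a script of largest size among those with $\hat G\ge\tau N$.
3. Stop if the script is empty, or if it would bring the total size applied in this call above $3k\kappa/\eta$. Otherwise apply it.

A script flags each coordinate at most twice, because $\mathsf F^2$ always gives price zero. Hence $\hat G$ is bounded, and a largest script exists.

**Phases.** There are $K$ phases. Each has $K$ stages and a precision vector $p$, initially all ones. Counters and thresholds persist between runs. One *run* of a phase proceeds as follows.

1. The input of the first stage is $(u_i(p_i),p_i)$ where $p_i<\bar n$, and $(u_i(\bar n),0)$ elsewhere.
2. Each stage in turn calls $\mathrm{Close}(k)$, where $k$ is the number of its input coordinates that changed since the previous run. In the first run $k=\infty$. If $k=0$, the call is skipped.
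3. The stage then *releases* $i$ if $x_i$ has positive price and either $z_i$ has price zero or $i$ is a peak. The next stage's input is $(g_i,0)$ at released coordinates and $z_i$ elsewhere.
4. After the last stage, the phase issues a *request* for each $i$. The request is $\bar n$ if some stage released $i$. Otherwise it is $\min\{4p_i,\bar n\}$ if some stage has $f_i>0$, and $p_i$ if none does.

**Algorithm 1.**

1. In the first batch, buy $b$, all $u_i(1)$, all $y_i$ and $\lceil12L^2\rceil$ audits.
2. For passes $t=1,\dots,3K$:
   - Run, separately, every phase $q$ with $2q-1\le t$.
   - If $t<3K$, buy in one batch every missing $u_i(n)$ for which $n$ is a request at $i$. Then, for each phase $q<K$ that ran, replace the precision vector of phase $q+1$ by its coordinatewise maximum with the requests of phase $q$.
3. Return a policy whose successor feature is the average of the $K^2$ final plans.

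If a batch would bring the total above $C_0d$ units, stop and return a maximizer of $\langle\psi,b\rangle$ instead.

The algorithm uses $3K\le R$ batches. It makes at most $3K^3\le3L$ calls to Close, so the audits suffice. Each threshold rises by at most $72KL\eta$, so it stays in $[2,3-\eta]$.

## Appendix B. Proofs and Auxiliary Results for Section 4

With probability at least $1-2d^{-3}$, the pilot gives $\theta\in[0,\Gamma]^d$. The three lemmas below condition on such a pilot and concern the algorithm without its budget stop. All estimates are regarded as drawn in advance, whether or not they are bought.

### B.1 The closure procedure

**Lemma 1.** With probability $1-O(1/d)$, the following hold throughout.

(a) Every applied script has $G\ge2N$.

(b) After each call to Close, every script from the resulting configuration has $G\le3N$.

*Proof.*

**Step 1: the audits are accurate.** An audit is independent of the configuration in which it is opened. For a fixed script, $\hat G-G=\sum_iw_i(\theta_i-\tilde\theta_i)$ with $0\le w_i\le2\bar n$ and $\sum_iw_i\le N$. The variables $\tilde\theta_i-\theta_i$ are independent, centered and $(\Gamma/\eta)$-sub-Gaussian. A script with $s\ge1$ moves has $N\ge\kappa s$, so
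$$\Pr(|\hat G-G|>\eta N)\le2\exp\!\Big(-\frac{\eta^4N}{4\bar n\Gamma^2}\Big)\le d^{-5s}.$$
Each configuration admits at most $d^2$ distinct moves. A union bound over scripts and audits gives $|\hat G-G|\le\eta N$ for all of them, with probability $1-O(1/d)$. Assume this event.

A selected script then has $G\ge(\tau-\eta)N\ge2N$, which proves (a). If the selected script is empty, then
$$G\le(\tau+\eta)N\quad\text{for every script.}\tag{2}$$
It remains to show that every call ends by selecting the empty script.

**Step 2: sizes halve.** Consider two consecutive nonempty selections in one call, at thresholds $\tau$ and $\tau+6\eta$, with sizes $N$ and $N'$. Their concatenation is a script larger than the first, so it did not qualify when the first was selected. Bounding its gain from both sides gives
$$(\tau-\eta)N+(\tau+5\eta)N'<(\tau+\eta)(N+N').$$
Thus $N'<N/2$. The first size is at most $G/2\le\bar n\Gamma d\le d^2$, so the iteration limit is never reached.

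**Step 3: few changes cause few flags.** Suppose the previous call ended with (2) at threshold $\tau$, and $k$ input coordinates have since changed. Take the first script selected in the new call. Precede it by $k$ edits that install the new input, and follow it by $k$ edits that restore the old one. The result is a script from the old configuration, with the same gain. Hence
$$(\tau+5\eta)N\le G\le(\tau+\eta)(N+2k\kappa),$$
so $N\le3k\kappa/(2\eta)$. By Step 2, the size limit is never exceeded. Induction over the calls of each stage proves (b). ∎

### B.2 Corrections die out

Number the runs of each phase from $s=0$. For run $s\ge1$ of phase $q$, let $Y_0$ consist of the coordinates whose precision changed, together with those released in run $s-1$ whose guess has since changed. Obtain $Y_j$ from $Y_{j-1}$ by adding the coordinates whose counter or peak status changes in stage $j$.

By induction, the input of stage $j$ changes only within $Y_{j-1}$. Releases and requests change only within $Y_K$. Put $X_{q,s}=|Y_K|$, $X_{q,0}=d$ and $X_{0,s}=0$.

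**Lemma 2.** With $\rho=d^{-2/K}$, we have $\mathbb EX_{q,s}\le d\rho^s$.

*Proof.*

**Step 1: growth within a run.** A stage with unchanged input does not change. Otherwise, at most $3|Y_{j-1}|\kappa/\eta$ counters and $2\kappa$ peak statuses change. Thus $|Y_j|\le L^{20}|Y_{j-1}|$, and $X_{q,s}\le L^{20K}|Y_0|$.

**Step 2: changes of precision.** In the preceding pass, phase $q-1$ made its run $s+1$. So at most $X_{q-1,s+1}$ precisions changed.

**Step 3: changes of guess.** A guess used in run $s-1$ can change only if $u_i(\bar n)$ had not yet been bought. Such a coordinate was not released by any phase in an earlier pass, so it is counted in $X_{q,s-1}$.

The phases run separately. Therefore, when this run first releases $i$, nothing it has seen depends on $y_i$ or $u_i(\bar n)$. The guess changes only if $y_i-u_i(\bar n)>\beta$, which requires the unrounded, unclipped estimates to differ by more than $\beta-1$ in the same direction. The conditional probability of this is at most $e^{-(\beta-1)^2/4}\le\rho^2$.

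**Step 4: the recursion.** Combining the steps,
$$\mathbb EX_{q,s}\le L^{20K}\big(\mathbb EX_{q-1,s+1}+\rho^2\,\mathbb EX_{q,s-1}\big).$$
Both terms on the right refer to the preceding pass. Since $K\le L^{1/3}$, we have $2L^{20K}\rho\le1$. Induction over passes proves the claim. ∎

### B.3 The budget

**Lemma 3.** For an absolute constant $C_0$, the algorithm buys at most $C_0d$ units with probability $1-O(L^{-2})$.

*Proof.*

**Step 1: the first batch and later runs.** The first batch costs $3d$ plus the audits. The audits have mean cost $O(d/L)$, and by Chernoff's bound they cost at most $d$ with probability $1-O(1/d)$.

Requests from runs $s\ge1$ cost at most $\bar n\sum_{q,\,s\ge1}X_{q,s}$. By Lemma 2, the mean of this is at most $2\bar nKd\rho\le d/L^2$. So it exceeds $d$ with probability at most $L^{-2}$.

**Step 2: charging the first runs.** Peaks account for at most $K^2\kappa\bar n\le d$ units. Call the flagging of a coordinate *plain* if the applied script containing it never edits that coordinate. Every other new request can be charged to a plain flagging at some price $n$, at cost at most $4n$, or to an edit, at cost at most $\bar n\le\kappa$.

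An edited coordinate contributes at most $2\bar n\Gamma\le\kappa$ to the gain of a script. Lemma 1(a) therefore gives, for each applied script,
$$\sum_{\rm plain}n+\kappa\cdot\#\{\text{edits}\}\le\sum_{\rm plain}n\,(v_i-\theta_i-1).\tag{3}$$

**Step 3: no error is charged twice.** At precision $n<\bar n$, a plain flagging of $i$ acts on $(u_i(n),n)$ or on $((u_i(n)-\beta_n)_+,\bar n)$. Within one first run, each of these is flagged at most once, because working tokens are passed from stage to stage. Once either is flagged, all later phases start with precision above $n$ at $i$. The right sides of (3), summed over all first runs, are thus at most
$$\Xi=\sum_i\sum_{n<\bar n}\Big[n\,(u_i(n)-\theta_i-1)_++\bar n\,(u_i(n)-\theta_i-\beta_n)_+\Big].$$
Integrating the sub-Gaussian tail bounds the mean of each bracket by $e^{-n/2}+\bar ne^{-\beta^2/2}$. Hence $\mathbb E\Xi=O(d)$. The $d$ outer summands are independent and bounded by a power of $L$. Chebyshev's inequality gives $\Xi=O(d)$ with probability $1-O(L^{-2})$. ∎

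### B.4 Proof of Theorem 1

**Step 1: the final configuration.** In the last pass, every phase makes a run with $s\ge K+1$. By Lemma 2, nothing changes in that pass, except with probability at most $K/d$. Also, $u_i(\bar n)\le\theta_i+1$ for all $i$, except with probability at most $d^{-3}$.

Assume these two events, a valid pilot, and the events of Lemmas 1 and 3. Then all current requests have been bought, and each precision vector dominates the requests of the preceding phase. Every guess in use is at most $u_i(\bar n)$. So every working token of price zero has $v_i\le\theta_i+1$.

**Step 2: no plan is much overvalued.** Fix a stage with working tokens $z$ and plan $\psi$. For a price $n>0$, let $U_t=\{i:n_i=n,\ \psi_i>t\}$. A single flag is a script, so Lemma 1(b) gives
$$\sum_{i:n_i=n}\min\{\psi_i,1/\kappa\}(v_i-\theta_i)=\int_0^{1/\kappa}\sum_{i\in U_t}(v_i-\theta_i)\,dt\le3\sum_{i:n_i=n}\psi_i+\frac3n .$$
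Since $v_i-\theta_i\le\Gamma$, the penalty in $V_z$ covers the mass above $1/\kappa$. Summing over the positive prices and adding the price-zero coordinates yields
$$V_z(\psi)\le\langle\psi,b+\theta\rangle+8.$$

**Step 3: comparison with the optimum.** Let $\psi^\star$ be the successor feature of a fixed optimal policy. The penalty terms of non-peaks vanish near $\psi$. Thus $\psi$ is a local maximizer, and hence a global one, of the concave objective that penalizes only the peaks. Evaluating that objective at $\psi^\star$ and using Step 2,
$$\langle\psi^\star-\psi,b+\theta\rangle\le8+\sum_i\psi_i^\star\big[\theta_i-v_i+\Gamma\,\mathbf 1\{i\text{ is a peak}\}\big].\tag{4}$$

**Step 4: averaging over stages.** Fix $i$, and let $\epsilon_i=|y_i-\theta_i|+\max_n|u_i(n)-\theta_i|$. Since $\sum_nn^{-1/2}\le2$, we have $\mathbb E\epsilon_i=O(1)$.

At most one of the $K^2$ stages releases $i$, because its price is zero in all subsequent stages and phases. In that stage, the bracket in (4) is at most $2\Gamma$. In any other stage, it is at most $\epsilon_i$ plus a margin:

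- $\beta$ if the token is a guess, which happens in at most one phase;
- $\beta_n$ if the token was flagged once at precision $n$, which happens in at most one phase for each $n$;
- zero otherwise.

As $\beta+\sum_{n<\bar n}\beta_n\le4\beta$, the average of (4) is at most
$$8+\langle\psi^\star,\epsilon\rangle+\frac{4\beta}K+\frac{2\Gamma}{K^2}.$$
The mean of this bound is $O(1+\sqrt L/K^{3/2})$.

**Step 5: failure events.** In every case, the output maximizes $\langle\psi,b\rangle$ to within $2\Gamma$. Its loss is therefore at most $2\Gamma+2\|\theta\|_\infty$, whose second moment is $O(L)$. The events of Step 1 fail with probability $O(L^{-2})$, so by Cauchy–Schwarz their failure contributes $O(1)$. Dividing by $\sqrt{m_0}$ and substituting $K$ proves the theorem. ∎

## Appendix C. Proofs and Auxiliary Results for Section 5

Auxiliary notation is local to each subsection. A reward is *high* if it equals $h$ and *low* if it equals 0.

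### C.1 Proof of Theorem 2

Call $w(u)=\prod_{j\le k}w_j(u_j)$ a *diffuse weight* on $[m]^k$ if every $w_j$ takes values in $[0,m^{1/4}]$ and $\|w\|:=\sum_uw(u)\ge m^{3k/4}$. The constant weight 1 is diffuse. Write $w(F)=\sum_{u\in F}w(u)$.

**Lemma 4.** Let $m$ be sufficiently large, $k\ge m$ and $1\le M\le e^k$. There are disjoint sets $F_1,\dots,F_M\subseteq[m]^k$ and a number $\varrho\ge\frac12m^{-k/50}$ such that:

(a) distinct words of $\bigcup_SF_S$ differ in more than $k/100$ positions;

(b) $\frac14\varrho\|w\|\le w(F_S)\le\frac74\varrho\|w\|$ for every $S$ and every diffuse $w$.

*Proof.* Independently assign each word to class $S$ with probability $\varrho_0=m^{-k/50}$ for each $S$, and leave it unassigned otherwise. Delete every assigned word that has another assigned word within distance $k/100$. This ensures (a).

Balls of that radius have size $V\le2^km^{k/100}$, and $M\varrho_0V\le1/2$. So each word ends in $F_S$ with the same probability $\varrho\ge\varrho_0/2$.

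Greedily color the words with $V^2$ colors so that words of one color have disjoint balls. Membership in $F_S$ is then independent within a color. For a product set $X$, Hoeffding's inequality shows that the count in one color deviates by more than $km\sqrt{|X|}$ with probability at most $2e^{-2k^2m^2}$. There are at most $2^{km}MV^2$ choices of product set, class and color. Hence some outcome satisfies, for all $X$ and $S$,
$$\big||F_S\cap X|-\varrho|X|\big|\le V^2km\sqrt{|X|}\le\varrho\,m^{k/8}\sqrt{|X|}\le\tfrac\varrho2\big(|X|+m^{k/4}\big).$$
A diffuse $w$ equals $m^{k/4}\,\mathbb E\mathbf 1_X$ for a random product set $X$. Averaging gives $|w(F_S)-\varrho\|w\||\le\frac\varrho2(\|w\|+m^{k/2})\le\frac34\varrho\|w\|$. ∎

By (1), we may assume that $d$ is large and $R\le L^{1/3}$. Set
$$D=2R+4,\qquad m=\lfloor d^{1/(8D)}\rfloor,\qquad \mu=\frac{800B}d,\qquad h^2=\frac{\log m}{8\mu}.$$
Then $m\ge L$, $\log m\ge L/(9D)$ and $h\le1$.

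**Step 1: the instance.** Layer $\ell\in[D]$ consists of $k_\ell=m^{2(D-\ell+1)}$ regions, each with $W_\ell=2\lfloor d/(2Dk_\ell)\rfloor$ coordinates. Thus $W_\ell\ge2m$ and $k_\ell W_\ell\ge d/(2D)$. Leftover coordinates are low.

A *mask* of a layer lists $m$ distinct coordinates $S_j(1),\dots,S_j(m)$ in each region $j$. Layer $\ell+1$ has at most $d^{mk_{\ell+1}}\le e^{k_\ell}$ masks. Apply Lemma 4 with $k=k_\ell$ and one class for each of these masks, or a single class if $\ell=D$. Call the words in these classes the *keys* of layer $\ell$.

Fix a mask $S^1$. A sequence of keys $u^1,\dots,u^D$ determines the other masks: $S^{\ell+1}$ is the class of $u^\ell$. The feature of the sequence puts mass $1/(Dk_\ell)$ on each coordinate $S_j^\ell(u_j^\ell)$. The MDP starts in a state whose actions are these sequences. A second state holds the anchors. All transitions lead to the initial state.

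Draw the true keys independently and uniformly, and call the coordinates they select *needles*. In each region, the needle is high and the other $m-1$ coordinates of the true mask are low. Among the remaining coordinates, a uniformly random set of $W_\ell/2-1$ is high and the rest are low. The *pattern* of a layer is its reward vector.

The true sequence earns $h$. Any other sequence uses the true mask at the first layer where it differs, so by Lemma 4(a) it loses at least $h/(100D)$.

A label of feature $\phi$ is $\theta_i^\star+\mathcal N(0,1/2)$ with $i\sim\phi$. Its noise is 1-sub-Gaussian. The strategy can draw $i$ itself, so we may assume that it labels only anchors. We also fix its random seed.

**Step 2: the frontier.** Let $f_0=1$. Let $f_t$ be the first layer after $f_{t-1}$ that receives at most $2B/D$ labels in batches $1,\dots,t$. Fewer than $D/2$ layers ever exceed this number, so $f_R<D$.

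For any layer, after $t$ batches, let $\Lambda_j(x)$ be the likelihood ratio of high to low for the labels of the true mask coordinate $S_j(x)$. Region $j$ is *exposed* if $\Lambda_j(u_j)>m^{1/4}$. The layer's *record* lists the exposed regions and their symbols $u_j$. Define
$$w_j(x)=\begin{cases}\mathbf 1\{x=u_j\}&\text{if $j$ is exposed},\\ \Lambda_j(x)\,\mathbf 1\{\Lambda_j(x)\le m^{1/4}\}&\text{otherwise}.\end{cases}$$

Let $\mathcal H_t$ contain the first $t$ batches, the keys and patterns of the layers before $f_t$, and the record of layer $f_t$. Call time $t$ *good* if the weight $w$ of layer $f_t$ is diffuse. Time 0 is good.

**Step 3: later needles are nearly uniform.** Let $t$ be good, $f=f_t$ and $\ell>f$. Condition on $\mathcal H_t$ and on the patterns of all layers after $f$. We claim that the law of the needles of layer $\ell$ is at most $7^D$ times the law of independent uniform high coordinates, one per region.

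Labels in these later layers depend only on their patterns. The rewards outside the mask in layer $f$ are independent of $u^f$. So the labels and the record reweight the keys only by a factor proportional to $w(u^f)$.

Call a mask *compatible* with a key if, in the given pattern, the selected coordinates are high and its other coordinates are low. Exactly half of each region is high, so the number of compatible masks does not depend on the key. The probability of the pattern is the same for every compatible pair.

Consequently, given also $u^\ell$, the law of $S^\ell$ on compatible masks is proportional to $\alpha_\ell$, where
$$\alpha_{f+1}(S)=w(F_S),\qquad \alpha_{j+1}(S')=\sum_{u\in F_{S'}}\ \sum_{S\text{ compatible with }u}\alpha_j(S).$$
Lemma 4(b) and induction give $\max\alpha_\ell/\min\alpha_\ell\le7^{\ell-f}$. A uniform compatible mask has independent uniform high needles, which proves the claim.

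**Step 4: few regions are exposed.** Let $t<R$ be good, $\ell=f_{t+1}$ and $k=k_\ell$. Both $\ell$ and the label counts through batch $t+1$ are determined by $\mathcal H_t$.

At most $2B/(D\mu)\le kW_\ell/200$ coordinates of layer $\ell$ receive more than $\mu$ labels. Uniform high needles hit at most $k/100$ of them in expectation. By Step 3 and Hoeffding's inequality, more than $k/20$ true needles hit them with probability at most $7^De^{-k/400}$.

After $n$ labels, a needle has $\log\Lambda=nh^2+2h\sum_{s\le n}\xi_s$, where the $\xi_s$ are its noises. By the Gaussian maximal inequality, this exceeds $\frac14\log m$ for some $n\le\mu$ with probability at most $m^{-1/32}\le1/100$. Noise sequences are independent across needles. So in each layer $\ell$, at most $k_\ell/20$ needles have such a sequence, except with unconditional probability $e^{-k_\ell/400}$.

Outside these events, at most $k/10$ regions of layer $f_{t+1}$ are exposed.

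**Step 5: the weight stays diffuse.** Fix a layer $\ell$ and a time, and condition on the earlier layers. Write $k=k_\ell$, and let $M$ be the number of classes.

For a possible record $e$, let $Q_e$ be the law of the labels under two modifications. First, only the mask coordinates listed in $e$ are high. Second, the later layers are generated from a uniformly random mask $S^{\ell+1}$.

Fixing $S^{\ell+1}$ multiplies a density by at most $M$, and by Lemma 4(b) there are at least $M\varrho m^k/4$ keys. Hence the true density of the labels, jointly with the event that the record is $e$, is at most
$$\frac{M\|w\|}{M\varrho m^k/4}$$
relative to $Q_e$. Where $\|w\|<m^{3k/4}$, this is at most $8m^{-0.23k}$.

At most $2^km^{k/10}$ records have $k/10$ or fewer exposed regions. The probability of having such a record and a non-diffuse weight is therefore at most $8\cdot2^km^{-0.13k}$.

**Step 6: assembling the pieces.** Since every $k_\ell\ge L^2$, a union bound over times and layers shows that time $R$ is good with probability $1-o(1)$.

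Draw an action from the returned policy. By Step 3 with $\ell=D$, it is the true sequence with probability at most $o(1)+7^D(2/W_D)^{k_D}=o(1)$. Thus
$$\mathcal E\ge\frac h{200D}\ge c\sqrt{\frac{dL}{BR^3}} .$$
Together with (1), this proves the theorem. ∎

### C.2 Proof of Theorem 3

By (1), we may assume that $d$ is large and $4096^R\le L$. Set
$$m=\big\lfloor(d/2^{R+2})^{1/(2^R-1)}\big\rfloor,\quad W_\ell=m^{2^\ell-1},\quad \mu=\frac{100\cdot60^RB}{W_R},\quad h^2=\frac{\log m}{2\mu},\quad \zeta=m^{-1/4}.$$
Then $\log m\ge L/2^{R+1}$, $W_R\ge d/2^{R+3}$, $h\le1$ and $60^R\zeta=o(1)$. The noise is standard Gaussian.

**Step 1: the gadgets.** Every action below stays in its state with probability $2-1/\gamma$, and otherwise moves as described. The normalized value of a state is then half the chosen reward plus half the mean normalized value of the destination.

A gadget has a top state whose actions form $m$ cells. Each cell has one *hidden* action. In a *bad* gadget, all hidden actions are low. In a *good* gadget, one uniformly chosen hidden action is high instead.

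- In $G_1$, each cell is a single action leading to an absorbing state with zero reward.
- In $G_{\ell+1}$, put $Q=W_\ell$. Each cell has $Q^2$ actions and its own $2Q$ copies of $G_\ell$, called rows and columns. Action $(a,b)$ moves to row $a$ or to column $b$ with equal probability. The hidden action is uniform in the cell. Its row and column are good, and all other copies are bad. The other actions of the cell are independently high or low with equal probability.

By induction, $G_\ell$ has $(2^\ell-1)W_\ell$ state–action pairs. A good $G_\ell$ attains the largest possible normalized value, $h(1-2^{-\ell})$. A bad one loses at least $2h4^{-\ell}$: a hidden action loses $h/2$, and every other action has a bad destination, which carries weight $1/4$.

**Step 2: a testing bound.** Let $P^0$ and $P^1$ be the laws of the seed and transcript of an $\ell$-batch strategy on a bad and a good $G_\ell$, respectively. Let $N$ be the number of labels it buys. We claim that
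$$\mathrm{TV}(P^0,P^1)\le60^{\ell-1}\Big(\frac{\mathbb E^0N}{\mu W_\ell}+\zeta\Big).\tag{5}$$

Let $P_x$ be the law when the hidden action of cell $x$ is high. Let $H_x$ be the event that this action receives more than $\mu$ labels. The first $\lfloor\mu\rfloor$ labels of the $m$ hidden actions have chi-squared divergence at most $e^{\mu h^2}/m=\zeta^2$ between the good and bad cases. Coupling these labels gives
$$\mathrm{TV}(P^0,P^1)\le\zeta+\frac1m\sum_xP_x(H_x).\tag{6}$$
For $\ell=1$, the label counts do not depend on the rewards, so (6) gives (5).

**Step 3: removing one batch.** Assume (5) for $\ell$, and put $\alpha=60^{\ell-1}$. Consider an $(\ell+1)$-batch strategy on $G_{\ell+1}$. Fix a cell $x$, let $N_x$ count the labels spent on its actions and copies, and set
$$X=\min\{1,\ 12\alpha N_x/(\mu Q^2)\}.$$
Halt the strategy just before a batch that would make $X=1$, and in any case before batch $\ell+1$ is answered. The halted strategy uses at most $\ell$ batches and buys at most $\mu Q^2X/(12\alpha)$ labels in the cell. Both $X$ and the event $H_x\cup\{X=1\}$ are determined by its seed, its transcript and the hidden index $(a,b)$.

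Define two laws, in both of which the other cells are as under $P^0$.

- Under $P^\circ$, all actions of cell $x$ have independent fair rewards, all its copies are bad, and $(a,b)$ is independent and uniform.
- Under $P^\bullet$, row $a$ and column $b$ are made good.

Conditioning $P^\bullet$ on action $(a,b)$ being low or high gives $P^0$ or $P_x$, respectively.

We compare the joint laws of the seed, the halted transcript, $(a,b)$ and the rewards of the cell's actions. Under $P^\circ$, row $a$ receives in expectation at most a $1/Q$ share of the cell's labels. Apply (5) to that row, treating everything else as side randomness. Making the row good changes the joint law, in total variation, by at most
$$\epsilon:=\mathbb E^\circ X/12+\alpha\zeta.$$
The index $b$ is still independent of the transcript. Making column $b$ good thus costs at most $(\mathbb E^\circ X+\epsilon)/12+\alpha\zeta\le2\epsilon$. So $P^\circ$ and $P^\bullet$ are within $3\epsilon$.

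**Step 4: completing the induction.** Under $P^\circ$, the fraction of low actions in the cell differs from $1/2$ by at most $1/(2Q)$ in mean. Therefore
$$\mathbb E^0X=2\,\mathbb E^\bullet\big[X\mathbf 1\{(a,b)\text{ low}\}\big]\ge\mathbb E^\circ X-\frac1Q-6\epsilon\ge\tfrac12\mathbb E^\circ X-7\alpha\zeta .$$
Independence of $(a,b)$ also gives $P^\circ(H_x\cup\{X=1\})\le\mathbb E^\circ X$. Hence
$$P_x(H_x)\le2(\mathbb E^\circ X+3\epsilon)\le5\,\mathbb E^0X+41\alpha\zeta\le\frac{60\alpha\,\mathbb E^0N_x}{\mu Q^2}+41\alpha\zeta .$$
Substituting into (6) and using $W_{\ell+1}=mQ^2$ proves (5) for $\ell+1$.

**Step 5: the MDP.** The initial state has two zero-reward actions, leading to two copies of $G_R$. One copy, chosen uniformly, is good, and the other is bad. This uses at most $d$ pairs, and we pad with unreachable ones.

By (5), applied to each copy in turn, the two arrangements are within total variation $2\cdot60^{R-1}(B/(\mu W_R)+\zeta)\le1/2$. So the returned policy picks the bad copy with probability at least $1/4$, and then it loses at least $h4^{-R}$. Finally,
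$$(h4^{-R})^2\ge c\,\frac{dL}{3840^RB}.$$
Together with (1), this proves the theorem. ∎

## Appendix D. Limitations

The results assume known dynamics, repeatable noisy labels and anchored simplex features. They do not address the error caused by a finite transition dataset. The constants are large, and the search over scripts is not computationally efficient. Theorem 1 therefore bounds rounds of feedback rather than running time.

The instance in Theorem 2 has a very large action set, and its anchors can be labeled but not reached. For tabular MDPs, Theorems 1 and 3 place the number of batches needed for the sequential rate between orders $\log\log d$ and $(\log d)^{1/3}$. Its exact order remains open.
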